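**Research Article**

Claude

*Autonomous unpublished manuscript*

# On how often adjusting for a non-differentially mismeasured discrete confounder reduces bias

**Abstract:** Adjusting for a non-differential proxy of a confounder can increase bias. The exceptions are commonly thought to be rare, but the known guarantees restrict the confounder or its misclassification. We bound the frequency of the exceptions for every discrete confounder and proxy. We fix the distribution of the confounder in an exposure group. We assume that the outcome regression and the inverse probability of exposure are, up to location and scale, independent draws from one centered Gaussian prior with arbitrary covariance. Then, the partially adjusted potential outcome mean lies between the crude and the true means with probability at least one half. More precisely, the probability of an exception obeys a sharp arcsine bound that depends only on the extreme reliabilities of the proxy. The results apply to the risk difference among the exposed and, under further restrictions, to the population risk difference. For independent, non-degenerate priors that need not be Gaussian, we show that refining a proxy never increases the mean squared bias if and only if the two priors have proportional second moments. We also find the sharp loss when proportionality is only approximate.

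**Keywords:** bias, causal inference, confounding, measurement error

**MSC 2020:** 62D20, 60E15

## 1 Introduction

Confounders are seldom recorded exactly, and investigators routinely adjust for a proxy instead. The usual justification goes back to Greenland [1]: if the mismeasurement is non-differential, then the partially adjusted effect should fall between the crude and the true effects.

Brenner [2] gave exceptions for polytomous confounders. Ogburn and VanderWeele [3] proved the rule for a binary confounder under a monotonicity assumption, which Peña [4] showed to be testable. Ogburn and VanderWeele [5] and Peña et al. [6] considered monotone ordinal confounders with tapered misclassification (see, however, the example in Section 2). Zhang and Lee [7] proved the rule for monotone scalar confounders under regression or likelihood ratio dependence. Without monotonicity, Peña et al. [6] proved it for a uniform confounder whose exposure and misclassification probabilities have a symmetric form that they call preferential.

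Most proxies satisfy none of these conditions, and the practice rests on the belief that the rule is usually right nonetheless. Peña et al. [6] examined this belief by randomly perturbing a ternary model. They reported a rate of violations that grew with the perturbation and leveled off at 22%. To our knowledge, no general bound on such rates is known. In particular, it is not known whether a badly behaved proxy of a confounder with many levels can be harmful in most studies.

We answer this question when the dependence of the outcome on the confounder and that of the exposure are drawn from the same prior, in a sense made precise below. We make no assumption about the number of levels, their order, their probabilities, or the pattern of misclassification. For every centered Gaussian prior, the rule holds for a potential outcome mean with probability at least one half, and Theorem 1 gives the exact worst case in terms of the reliability of the proxy. For non-Gaussian priors, the rule holds in mean square. Theorem 7 shows that matching second moments is exactly the condition under which better measurement never hurts in this sense.

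Two ingredients are borrowed. Our bias formula is a case of the omitted variable formula of Chernozhukov et al. [8]. Judging adjustment over a collection of models also has precedents: Ding and Miratrix [9] compared crude and adjusted biases across the parameters of small linear diagrams, and Janzing and Schölkopf [10] used rotation-invariant priors to detect confounding in linear models. The main new tool is a Cauchy tail bound for ratios of Gaussian bilinear forms (Lemma 13). Like the different result of Pillai and Meng [11], it does not depend on the covariance matrix.

## 2 Preliminaries

We follow the notation of ref. [6]. The exposure $A$ and the outcome $Y$ may be discrete or continuous. The unobserved confounder $C$ has levels $1,\dots,K$ and suffices for confounding control. It may be a vector of discrete variables. A proxy is any variable $D$ with finitely many levels such that $(A,Y)\perp D|C$. We fix an exposure level $a$, and assume that $p(c)>0$ and $p(a|c)>0$ for all $c$. The true and the partially adjusted means are

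$$E[Y_a]=\sum_c E[Y|a,c]p(c)\qquad\text{and}\qquad S_a=\sum_d E[Y|a,d]p(d),$$

and the crude mean is $E[Y|a]$. The word "between" always includes the endpoints.

Exceptions to the rule occur even in very regular studies. Let $p(C)=(0.2,0.7,0.1)$, $p(a|C)=(0.2,0.8,0.8)$ and $E[Y|a,C]=(0,0,1)$. Let $p(d|c)$ be $0.6$ if $d=c$ and $0.2$ otherwise. Then, $E[Y_a]=0.1$, $E[Y|a]\approx0.1176$ and $S_a\approx0.1194$. This study is monotonic and tapered, so [6, Theorem 1] needs a stronger hypothesis. We do not use that theorem.

We call

$$m(c)=E[Y|a,c]\qquad\text{and}\qquad w(c)=\frac{p(c)}{p(c|a)}=\frac{p(a)}{p(a|c)}$$

the outcome profile and the exposure profile. Additive constants play no role, so we identify a function $f$ of $C$ with its vector of contrasts $(f(c)-f(K))_{c<K}$. Define symmetric matrices $V$ and $V_D$ by

$$f^\top Vg=\operatorname{cov}(f(C),g(C)\,|\,a),\qquad f^\top V_Dg=\operatorname{cov}\big(E[f(C)|a,D],E[g(C)|a,D]\,\big|\,a\big).$$

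We write $F\preceq G$ if $G-F$ is positive semidefinite. The matrix $V$ is positive definite, and $0\preceq V_D\preceq V$ by the law of total variance. We say that $D'$ refines $D$ if $p(D|C)$ results from passing $D'$ through further noise that does not depend on $C$. For instance, $D'$ may consist of $D$ and another proxy. Then, $V_D\preceq V_{D'}$ by the same law.

Note that $E[w(C)|a]=1$ and $E[Y_a]=E[m(C)w(C)|a]$. Non-differentiality gives $E[m(C)|a,d]=E[Y|a,d]$ and $E[w(C)|a,d]=p(d)/p(d|a)$. Therefore,

$$E[Y_a]-E[Y|a]=m^\top Vw\qquad\text{and}\qquad S_a-E[Y|a]=m^\top V_Dw. \tag{1}$$

If the crude mean is biased, then the fraction of its bias that adjustment removes is

$$\phi=\frac{E[Y|a]-S_a}{E[Y|a]-E[Y_a]}=\frac{m^\top V_Dw}{m^\top Vw}. \tag{2}$$

Thus, $S_a$ lies between the crude and the true means if and only if $\phi\in[0,1]$. It is more biased than the crude mean if and only if $\phi\notin[0,2]$.

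The reliability of $D$ for a non-constant function $f$ is $r(f)=f^\top V_Df/f^\top Vf$. This is the proportion of the variance of $f(C)$ that $D$ explains in the group $A=a$. It does not involve the outcome, and it can be estimated from validation data.

Finally, we consider a random study, in which $p(C|a)$ and $p(D|C)$ are fixed while $m$ and $w$ are random. Every sufficiently short vector is a possible exposure profile: choose the additive constant so that $E[w(C)|a]=1$, and set $p(c)=w(c)p(c|a)$. We write $\Pr$ and $\mathbb E$ for probability and expectation over studies, and keep $p$ and $E$ for quantities within a study.

## 3 Gaussian settings

We say that the profiles have a *common Gaussian prior* if

$$m=\alpha X\qquad\text{and}\qquad w=\beta Z, \tag{3}$$

where $X$ and $Z$ are independent $\mathcal N(0,\Sigma)$ vectors for some $\Sigma\neq0$. Here and below, $\alpha$ and $\beta$ are non-zero random scalars that may depend on $X$ and $Z$ in any way.

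The assumption concerns only the shapes of the two profiles. Their magnitudes and signs are free, so the outcome may be binary and the confounding may be strong. The matrix $\Sigma$ is also free. It may describe independent effects for a nominal confounder, smooth effects for an ordinal one, or main effects for a vector. The proxy may be chosen by an adversary who knows $\Sigma$ but not $X$ and $Z$.

We call $0\le\ell<u\le1$ *reliability bounds* if $\ell\le r(f)\le u$ for all non-zero $f$ in the range of $\Sigma$. The choice $\ell=0$, $u=1$ is always valid. For $s\le\ell$ and $t\ge u$, let

$$b(s,t)=\frac1\pi\arcsin\frac{(t-s)(u-\ell)}{(u-s)(t-\ell)+(\ell-s)(t-u)}.$$

The following theorem is our main result. The proofs are in the Appendix.

**Theorem 1.** *Let the profiles have a common Gaussian prior, and let $D$ be any proxy with reliability bounds $\ell$ and $u$. Then, for all $s\le\ell$ and $t\ge u$,*

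$$\Pr(\phi\notin[s,t])\le b(s,t).$$

*For all $\ell$, $u$, $s$ and $t$, the right side is the supremum of the left side over $K$, $p(C|a)$, $p(D|C)$ and $\Sigma$.*

The intervals $[0,1]$ and $[0,2]$ answer the question in the introduction.

**Corollary 2.** *Under the conditions of Theorem 1,*

$$\Pr\big(S_a\text{ is not between }E[Y|a]\text{ and }E[Y_a]\big)\le\frac1\pi\arcsin\frac{u-\ell}{u+\ell-2u\ell}\le\frac12$$

*and*

$$\Pr\big(S_a\text{ is more biased than }E[Y|a]\big)\le\frac1\pi\arcsin\frac{u-\ell}{u+\ell-u\ell}.$$

*Both arcsine bounds are sharp.*

For example, if the reliabilities lie between $0.6$ and $0.8$, then the two probabilities are at most $0.151$ and $0.070$, however many levels $C$ has. Note that the bounds are driven by unequal reliability. If $r(f)$ is the same for all $f$, then $\phi$ equals this value in every study. This is automatic when $C$ is binary.

The same argument quantifies how far beyond $S_a$ the truth lies. The result is an interval version of the classical correction for attenuation.

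**Corollary 3.** *Under the conditions of Theorem 1, let $\ell>0$ and $0<\gamma\le1/2$. With probability at least $1-\gamma$, we have $E[Y_a]=E[Y|a]+\lambda(S_a-E[Y|a])$ for some $\lambda$ such that*

$$\left|\lambda-\frac{u+\ell}{2u\ell}\right|\le\frac{u-\ell}{2u\ell}\cot\frac{\pi\gamma}{2}.$$

Given $\ell$ and $u$, the interval requires no knowledge of $p(D|C)$ or $\Sigma$. Its coverage is an average over studies.

Exposure and outcome often respond to the same feature of the confounder, such as a trend. The next theorem shows that the bound of one half survives such a shared component. It also applies to each improvement of a proxy. A constant $D$ gives the comparison with the crude mean.

**Theorem 4.** *In equation (3), let $X=\zeta+X_0$ and $Z=\zeta+Z_0$, where $\zeta\sim\mathcal N(0,\Gamma)$ and $X_0,Z_0\sim\mathcal N(0,\Sigma)$ are independent, and $\Gamma$ and $\Sigma$ are arbitrary. Let $D'$ refine $D$, and let $S_a'$ be the mean adjusted for $D'$. Then, $S_a'$ lies between $S_a$ and $E[Y_a]$ with probability at least $1/2$.*

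### 3.1 Risk differences

Let $\bar a$ be a second exposure level. Suppose that we standardize to $p(C|\bar a)$ and $p(D|\bar a)$ instead of $p(C)$ and $p(D)$. Then, $E[Y_a]$ becomes $E[Y_a|\bar a]$, the profile $w$ becomes proportional to the odds $p(\bar a|c)/p(a|c)$, and equation (1) is unchanged. Subtracting $E[Y|\bar a]$ from the three means gives the true, crude and partially adjusted risk differences in the group $A=\bar a$. Hence, all our results about $S_a$ hold for this risk difference. When $a$ means no exposure, it is the effect among the exposed, up to sign.

The population risk differences are $RD_{\rm true}=E[Y_a]-E[Y_{\bar a}]$, $RD_{\rm obs}=S_a-S_{\bar a}$ and $RD_{\rm crude}=E[Y|a]-E[Y|\bar a]$. Let

$$\phi_{RD}=\frac{RD_{\rm crude}-RD_{\rm obs}}{RD_{\rm crude}-RD_{\rm true}}.$$

This ratio involves two linked exposure profiles, and we obtain the bound $b(s,t)$ in two narrower settings. The first allows any exposure mechanism but uses a particular outcome prior.

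**Theorem 5.** *Fix $p(C)$, $p(A|C)$ and $p(D|C)$, with $p(a|C)$ and $p(\bar a|C)$ positive and not both constant. For $a'\in\{a,\bar a\}$, let*

$$E[Y|a',c]=\mu_{a'}+\alpha\,\sigma_{a'}X_{a'c}\big/\sqrt{p(c|a')},$$

*where the $X_{a'c}$ are independent standard normal variables, the $\sigma_{a'}$ are positive constants, and the $\mu_{a'}$ are arbitrary. Let $\ell<u$ bound the reliabilities of all non-constant functions in both exposure groups. Then, $\Pr(\phi_{RD}\notin[s,t])\le b(s,t)$ for all $s\le\ell$ and $t\ge u$.*

Under this prior, the conclusion of [6, Theorem 3] therefore holds with probability at least one half without uniform or preferential distributions. The second setting allows any $\Sigma$, but it is a limit in which the exposure depends weakly on the confounder.

**Theorem 6.** *Let $A$ be binary, and fix $p(C)$, $p(D|C)$ and $p_0\in(0,1)$. Let $X$ and $Z$ be independent $\mathcal N(0,\Sigma)$ vectors. Let $\operatorname{logit}p(a|c)=\operatorname{logit}p_0+\varepsilon Z(c)$. Let the outcome regressions not depend on $\varepsilon$, and let $(1-p_0)E[Y|a,C]+p_0E[Y|\bar a,C]$ have contrasts $\alpha X$. Assume that the reliability, computed under $p(C)$, lies in $[\ell,u]$ and is not constant on the range of $\Sigma$. Then, $\lim_{\varepsilon\to0}\Pr(\phi_{RD}\notin[s,t])\le b(s,t)$ for all $s\le\ell$ and $t\ge u$.*

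## 4 Non-Gaussian settings

In this section, $m$ and $w$ are independent with arbitrary distributions and finite second moments $\Sigma_m=\mathbb E[mm^\top]$ and $\Sigma_w=\mathbb E[ww^\top]$. They need not be centered. For instance, they may be monotone. The mean squared bias of a proxy is

$$MSB(D)=\mathbb E\big[(S_a-E[Y_a])^2\big].$$

A constant proxy gives the mean squared bias of the crude mean.

Peña et al. [6, Corollary 4] showed that a more accurate proxy leaves less bias within their preferential model. The following theorem determines when this holds on average for all proxies.

**Theorem 7.** *If $\Sigma_m$ is a multiple of $\Sigma_w$, then $MSB(D')\le MSB(D)$ whenever $D'$ refines $D$. Conversely, if $\Sigma_w$ is positive definite and this inequality holds for all such $D$ and $D'$, then $\Sigma_m$ is a multiple of $\Sigma_w$.*

Thus, with independent profiles, mean squared bias gives a reason to discard a non-differential proxy only if the two profiles are believed to differ. M-bias [9] is an extreme case of such a belief: $C$ has two independent components, the exposure depends on only one of them, and the outcome on only the other.

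We can also compare proxies when neither refines the other. In information theory, $D'$ is called less noisy than $D$ if its mutual information with $U$ is at least that of $D$, for every distribution of $(U,C)$ with $U\perp(D,D')|C$ [12].

**Corollary 8.** *Fix $p(D|C)$ and $p(D'|C)$. Then, $MSB(D')\le MSB(D)$ for every positive $p(C|a)$ and all independent, identically distributed profiles if and only if $D'$ is less noisy than $D$.*

### 4.1 Ternary confounder

With three levels, the bound of one half needs no Gaussian assumption. With more levels, some restriction on the prior is unavoidable.

**Theorem 9.** *In equation (3), let $X$ and $Z$ be independent and identically distributed. If $K=3$, then $S_a$ lies between $E[Y|a]$ and $E[Y_a]$ with probability at least $1/2$ for every proxy. If $K\ge4$, then there are such $X$ and $Z$ and a binary proxy for which $S_a$ is more biased than $E[Y|a]$ with probability at least $1-1/(K-1)$.*

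### 4.2 Sensitivity to assumption violations

The two priors will rarely match exactly. We now let them differ by a factor $\kappa\ge1$.

**Theorem 10.** *Under the conditions of Theorem 1, replace the covariance of $X$ with any $\Sigma'$ such that $\Sigma\preceq\Sigma'\preceq\kappa\Sigma$. Then, for $s<\ell$ and $t>u$,*

$$\Pr(\phi\notin[s,t])\le\frac{\kappa^{1/4}}{2\pi}\log\frac{(u-s)(t-\ell)}{(\ell-s)(t-u)}.$$

*For no $\kappa$ can $\kappa^{1/4}$ be replaced with a number below $\kappa^{1/4}/\sqrt2$.*

**Theorem 11.** *Let $m$ and $w$ be independent, with $\gamma\Sigma_w\preceq\Sigma_m\preceq\kappa\gamma\Sigma_w$ for some $\gamma>0$. If $D'$ refines $D$, then*

$$MSB(D')\le\frac{(1+\sqrt\kappa)^4}{8\sqrt\kappa\,(1+\kappa)}\,MSB(D).$$

*For every $\kappa$, the constant is attained with $K=3$ and a constant $D$.*

For example, if $\kappa=10$, then no proxy raises the root mean squared bias by more than 4%.

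## 5 Discussion

We have shown that Greenland's rule, although false in general, is right at least half of the time for every non-differential proxy when the two profiles have a common Gaussian prior. We have also found the exact worst-case rate of exceptions at given reliabilities. For arbitrary common priors, the rule is right in mean square, and this conclusion is stable under sizeable differences between the priors.

The results have limits. They describe a collection of studies, and they certify no single study. The prior is an assumption about $E[Y|a,C]$ and $1/p(a|C)$ given $p(C|a)$, and we do not claim the same bounds for other parametrizations. It is inappropriate when some feature of the confounder is known to affect only the exposure or only the outcome. If $\Sigma$ is positive definite and $D$ has fewer levels than $C$, then $\ell=0$ and Corollary 2 gives only one half. Sampling error has been ignored.

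We do not know whether the bound of one half holds for Gaussian priors with an arbitrary fixed mean when $K\ge4$. It also remains to find the worst case for the population risk difference with a general $\Sigma$ and strong confounding.

# Appendix

## A Proofs for Section 3

We write $|\cdot|$ for the Euclidean norm. The difficulty is that $-G\preceq H\preceq G$ does not imply $|H\eta|\le|G\eta|$, and the ratio of these norms can be arbitrarily large. The first lemma controls the ratio on average. Theorem 1 needs only the case $N=I$.

**Lemma 12.** *Let $G$, $H$ and $N$ be symmetric $n\times n$ matrices, with $G$ positive definite, $-G\preceq H\preceq G$ and $I\preceq N\preceq\kappa I$. If $\eta\sim\mathcal N(0,I)$, then*

$$\mathbb E\,\frac{\eta^\top HNH\eta}{\eta^\top GNG\eta}\le\sqrt\kappa.$$

**Proof.** Let $T=(GNG)^{1/2}$, with eigenvalues $\tau_1\ge\dots\ge\tau_n>0$. We work in an orthonormal eigenbasis of $T$. The denominator is then $\sum_j\tau_j^2\eta_j^2$, and the off-diagonal terms of the numerator contribute nothing by symmetry. The expectation therefore equals $\sum_i\gamma_ih_i$, where

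$$\gamma_i=\tau_i\,\mathbb E\frac{\eta_i^2}{\sum_j\tau_j^2\eta_j^2}\qquad\text{and}\qquad h_i=\frac{(HNH)_{ii}}{\tau_i}.$$

Note that $\sum_i\gamma_i\tau_i=1$. By summation by parts, it suffices to prove that

$$\gamma_1\ge\dots\ge\gamma_n\ge0\qquad\text{and}\qquad\sum_{i\le k}h_i\le\sqrt\kappa\sum_{i\le k}\tau_i\quad\text{for all }k. \tag{4}$$

We start with the first claim. The identity $1/y=\int_0^\infty e^{-zy}dz$ gives

$$\gamma_i=\int_0^\infty\frac{\tau_i}{1+2z\tau_i^2}\prod_k(1+2z\tau_k^2)^{-1/2}\,dz.$$

Thus, for $i<j$, we have $\gamma_i-\gamma_j=(\tau_i-\tau_j)\int_0^\infty\psi(z)\chi(z)\,dz$, where

$$\psi(z)=\frac{1-2z\tau_i\tau_j}{[(1+2z\tau_i^2)(1+2z\tau_j^2)]^{3/2}}\qquad\text{and}\qquad\chi(z)=\prod_{k\ne i,j}(1+2z\tau_k^2)^{-1/2}.$$

With $x=2z\tau_i\tau_j$, the integral of $\psi$ is a multiple of

$$\int_0^\infty\frac{(1-x)\,dx}{[1+(\tau_i/\tau_j+\tau_j/\tau_i)x+x^2]^{3/2}}.$$

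The substitution $x\mapsto1/x$ changes the sign of this integral, so it is zero. Moreover, $\psi$ changes sign once, from positive to negative, at $z_0=1/(2\tau_i\tau_j)$, and $\chi$ is non-increasing. Hence, $\int\psi\chi=\int\psi\,(\chi-\chi(z_0))\ge0$, which proves the first claim.

We continue with the second claim. Since $G^2\preceq GNG$ and the square root is operator monotone [13], we have $G\preceq T$ and $T^{-1}\preceq G^{-1}$. Let

$$T_k=\operatorname{diag}(1/\tau_1,\dots,1/\tau_k,0,\dots,0),$$

so that $0\preceq T_k\preceq G^{-1}$. Write $H=G^{1/2}JG^{1/2}$, where $-I\preceq J\preceq I$. Then,

$$\sum_{i\le k}h_i=\operatorname{tr}(NHT_kH)=\operatorname{tr}(G^{1/2}NG^{1/2}M),\qquad M=JG^{1/2}T_kG^{1/2}J.$$

The matrix $M$ has rank at most $k$, and $0\preceq M\preceq I$. The trace is therefore at most the sum of the $k$ largest eigenvalues of $G^{1/2}NG^{1/2}$, which are also those of $NG$. By Weyl's majorant theorem [13], this sum is at most the sum of the $k$ largest singular values of $NG$. Finally, $N^{1/2}G$ has singular values $\tau_i$, so the $i$th singular value of $NG$ is at most $\sqrt\kappa\,\tau_i$. This proves (4). $\square$

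**Lemma 13.** *Under the conditions of Lemma 12, let $\xi\sim\mathcal N(0,N)$ be independent of $\eta$, and let $0<\rho<1$. Then,*

$$\Pr\big(\rho|\xi^\top H\eta|>|\xi^\top G\eta|\big)\le\frac{\kappa^{1/4}}\pi\log\frac{1+\rho}{1-\rho}. \tag{5}$$

*If $N=I$, then, for $0<\rho\le1$,*

$$\Pr\big(\rho|\xi^\top H\eta|>|\xi^\top G\eta|\big)\le\frac2\pi\arctan\rho. \tag{6}$$

**Proof.** Let $\rho<1$, since the case $\rho=1$ of (6) follows by a monotone limit. Put $g=N^{1/2}G\eta$ and $h=N^{1/2}H\eta$. For $|v|<1$, the matrix $G+vH$ is positive definite, and

$$(G+vH)\pm(H+vG)=(1\pm v)(G\pm H)\succeq0.$$

Lemma 12 applied to $G+vH$ and $H+vG$ gives

$$\mathbb E\,\frac{|h+vg|^2}{|g+vh|^2}\le\sqrt\kappa. \tag{7}$$

Let $\theta$ be the angle between $g-\rho h$ and $g+\rho h$. Almost surely, the segment joining these vectors avoids the origin, so $0\le\theta<\pi$. The event in the lemma says that the standard normal vector $N^{-1/2}\xi$ has inner products of opposite signs with them. Given $\eta$, this has probability $\theta/\pi$. Thus, we must bound $\mathbb E\theta$.

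Let $\Delta$ be the area of the parallelogram spanned by $g$ and $h$. The direction of $g+vh$ turns at rate $\Delta/|g+vh|^2$, and so

$$\theta=\Delta Q,\qquad\text{where}\quad Q=\int_{-\rho}^{\rho}\frac{dv}{|g+vh|^2}.$$

The vectors $g+vh$ and $h+vg$ span the area $(1-v^2)\Delta$, which is at most the product of their norms. Therefore,

$$\theta\le\int_{-\rho}^\rho\frac{|h+vg|}{|g+vh|}\,\frac{dv}{1-v^2}.$$

Equation (7) and the Cauchy–Schwarz inequality now give (5).

For (6), we take $\kappa=1$. Since $|g+vh|^2-|h+vg|^2=(1-v^2)(|g|^2-|h|^2)$, equation (7) says that $\mathbb E[(|g|^2-|h|^2)/|g+vh|^2]\ge0$. The ratio inside is bounded uniformly in $\eta\neq0$ and $|v|\le\rho$. Integrating over $v$ gives

$$\mathbb E\big[(|g|^2-|h|^2)Q\big]\ge0. \tag{8}$$

We now bound the variable in (8) by a function of $\theta$ alone. Let $x=|g+\rho h|$ and $y=|g-\rho h|$. Then, $xy\sin\theta=2\rho\Delta$ and, thus,

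$$Q=\frac{2\rho\,\theta}{xy\sin\theta}.$$

When $\theta=0$, direct integration gives the limiting value $2\rho/(xy)$. The law of cosines gives

$$|g|^2=\tfrac14(x-y)^2+xy\cos^2(\theta/2),\qquad\rho^2|h|^2=\tfrac14(x-y)^2+xy\sin^2(\theta/2).$$

Since $\rho<1$, it follows that

$$|g|^2-|h|^2\le xy\big(\cos^2(\theta/2)-\rho^{-2}\sin^2(\theta/2)\big). \tag{9}$$

Consequently,

$$(|g|^2-|h|^2)Q\le\Psi(\theta):=\rho\,\theta\cot(\theta/2)-\rho^{-1}\theta\tan(\theta/2),$$

with $\Psi(0)=2\rho$. The function $\Psi$ is concave on $[0,\pi)$, because for $0<z<\pi/2$,

$$(z\cot z)''=\frac{2(z\cot z-1)}{\sin^2z}\le0\qquad\text{and}\qquad(z\tan z)''=\frac{2(1+z\tan z)}{\cos^2z}\ge0.$$

By (8) and Jensen's inequality, $\Psi(\mathbb E\theta)\ge\mathbb E\Psi(\theta)\ge0$. This means that $\tan(\mathbb E\theta/2)\le\rho$, which is (6). $\square$

**Lemma 14.** *Let $V$ be positive definite, $\ell V\preceq V_D\preceq uV$ and $s<\ell<u<t$. Put $F=V_D-\ell V$, $R=uV-V_D$ and*

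$$\mu=\sqrt{(u-s)(t-u)},\quad\nu=\sqrt{(\ell-s)(t-\ell)},\quad\omega=\frac{(u-s)(t-\ell)}{(\ell-s)(t-u)},\quad\rho=\frac{\sqrt\omega-1}{\sqrt\omega+1}.$$

*Let $G=\mu F+\nu R$ and $H=\mu F-\nu R$. Then, $G$ is positive definite, $-G\preceq H\preceq G$, and $(2/\pi)\arctan\rho=b(s,t)$. Moreover, if $\xi^\top V\eta\ne0$, then*

$$\frac{\xi^\top V_D\eta}{\xi^\top V\eta}\notin[s,t]\quad\Longleftrightarrow\quad\rho|\xi^\top H\eta|>|\xi^\top G\eta|.$$

**Proof.** The claims about $G$ and $H$ hold because $F,R\succeq0$ and $F+R=(u-\ell)V$. Next, $\sin(2\arctan\rho)=(\omega-1)/(\omega+1)$, which is the argument of the arcsine in $b(s,t)$. Finally,

$$(u-\ell)(V_D-sV)=(u-s)F+(\ell-s)R,\qquad(u-\ell)(tV-V_D)=(t-u)F+(t-\ell)R.$$

Since $(1+\rho)/(1-\rho)=\sqrt\omega$, these matrices are positive multiples of $G+\rho H$ and $G-\rho H$, respectively. The ratio lies outside $[s,t]$ if and only if their bilinear forms have strictly opposite signs. This is the stated inequality. $\square$

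**Proof of Theorem 1.** Write $\Sigma=LL^\top$ with $L$ of full column rank. Then, $X=L\xi$ and $Z=L\eta$ for independent standard normal vectors $\xi$ and $\eta$. The scalars $\alpha$ and $\beta$ cancel in (2), so

$$\phi=\frac{\xi^\top L^\top V_DL\eta}{\xi^\top L^\top VL\eta},$$

and the denominator is almost surely non-zero. The matrices $L^\top VL$ and $L^\top V_DL$ satisfy the conditions of Lemma 14. For $s<\ell$ and $t>u$, the bound follows from that lemma and (6). For $s=\ell$ or $t=u$, apply it to $[s-\delta,t+\delta]$ and let $\delta$ decrease to zero.

We now prove sharpness. Since $b$ is continuous and enlarging the interval can only lower the probability, we may assume that $s<\ell$ and $t>u$. Let $p(C|a)$ be uniform on $2n+2$ levels arranged in pairs. Let $D$ report $C$ with probability $\ell$, report only its pair with probability $u-\ell$, and be blank otherwise. Then, $V_D=\ell V+(u-\ell)V_P$, where $P$ is the proxy that always reports the pair. Thus, $\ell$ and $u$ are reliability bounds, $F=(u-\ell)V_P$ and $R=(u-\ell)(V-V_P)$.

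Choose $V$-orthonormal functions $f_1,\dots,f_n,g_1,\dots,g_n$ such that each $f_i$ is constant on pairs and each $g_i$ sums to zero on every pair. Let $L$ have the columns $f_i/\sqrt{\mu(u-\ell)}$ and $g_i/\sqrt{\nu(u-\ell)}$, and let $\Sigma=LL^\top$. Then,

$$L^\top GL=I_{2n}\qquad\text{and}\qquad L^\top HL=\operatorname{diag}(I_n,-I_n). \tag{10}$$

By the central limit theorem, the two bilinear forms divided by $\sqrt{2n}$ converge jointly to independent standard normal variables. Their ratio converges to a standard Cauchy variable. Hence, $\Pr(\phi\notin[s,t])\to(2/\pi)\arctan\rho=b(s,t)$. $\square$

**Proof of Corollary 2.** Take $[s,t]=[0,1]$ and $[s,t]=[0,2]$ in Theorem 1. $\square$

**Proof of Corollary 3.** Let $\lambda_0=(u+\ell)/(2u\ell)$ and $\lambda_1=(u-\ell)/(2u\ell)$. With $\Sigma=LL^\top$ as above, put $G=\lambda_1L^\top V_DL$ and $H=L^\top(V-\lambda_0V_D)L$. Since $\lambda_0-\lambda_1=1/u$ and $\lambda_0+\lambda_1=1/\ell$, we have $-G\preceq H\preceq G$. Moreover, $G$ is positive definite because $\ell>0$. The multiplier $\lambda=1/\phi$ satisfies

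$$\frac{\lambda-\lambda_0}{\lambda_1}=\frac{\xi^\top H\eta}{\xi^\top G\eta}.$$

Apply (6) with $\rho=\tan(\pi\gamma/2)$. $\square$

**Proof of Theorem 4.** We use two facts about a centered Gaussian vector and convex sets that are symmetric about the origin. First, the probability of the intersection of two such sets is at least the product of their probabilities [14], and so the same holds for their complements. Second, translating such a set does not increase its probability [15].

Let $F=V_{D'}-V_D$ and $R=V-V_{D'}$, which are positive semidefinite. By (1),

$$S_a'-S_a=\alpha\beta X^\top FZ\qquad\text{and}\qquad E[Y_a]-S_a'=\alpha\beta X^\top RZ.$$

Thus, the conclusion can fail only if exactly one of the events $\mathcal E_F=\{X^\top FZ\ge0\}$ and $\mathcal E_R=\{X^\top RZ\ge0\}$ occurs.

The vectors $U=(X+Z)/2$ and $W=(X-Z)/2$ are independent, centered and Gaussian. Moreover, $\mathcal E_F=\{W^\top FW\le U^\top FU\}$, and likewise for $R$. Let $W'$ be an independent copy of $W$. We apply the first fact conditionally on $U$, and then conditionally on $(W,W')$. This gives

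$$\Pr(\mathcal E_F\cap\mathcal E_R)\ge\Pr\big(W^\top FW\le U^\top FU,\ W'^\top RW'\le U^\top RU\big)\ge\Pr(\mathcal E_F)\Pr(\mathcal E_R).$$

Next, $U$ is distributed as $\zeta+W'$. The second fact gives

$$x:=\Pr(\mathcal E_F)\ge\Pr(W^\top FW\le W'^\top FW')\ge\tfrac12.$$

Likewise, $y:=\Pr(\mathcal E_R)\ge1/2$. The probability that exactly one event occurs is therefore at most

$$x+y-2xy=\tfrac12-2\big(x-\tfrac12\big)\big(y-\tfrac12\big)\le\tfrac12.\qquad\square$$

## B Proofs for Section 3.1

**Proof of Theorem 5.** In each group $a'$, use a basis of centered functions $f_i$ that is orthonormal under $p(C|a')$. In this basis, $V=I$, and the coordinates of the outcome profile are

$$\alpha\sigma_{a'}\sum_c\sqrt{p(c|a')}\,f_i(c)X_{a'c}.$$

These sums are independent standard normal variables. Stack those of both groups into $\xi$. Let $\eta=(\sigma_aw_a,-\sigma_{\bar a}w_{\bar a})$, where $w_a$ and $w_{\bar a}$ are the coordinates of the two exposure profiles. This vector is fixed and non-zero. Let $V_D$ now be the block diagonal matrix formed from the two groups. By (1), $\phi_{RD}=\xi^\top V_D\eta/\xi^\top\eta$.

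As before, we may assume that $s<\ell$ and $t>u$. The matrices $G$ and $H$ of Lemma 14 commute, being linear combinations of $I$ and $V_D$. Thus, $H^2\preceq G^2$ and $|H\eta|\le|G\eta|$. The deterministic inequality (9) then gives $\tan(\theta/2)\le\rho$. The probability of interest is $\theta/\pi\le b(s,t)$. $\square$

**Proof of Theorem 6.** Fix a realization, and let $V$ and $V_D$ be computed under $p(C)$. The corresponding matrices in the two exposure groups differ from them by $O(\varepsilon)$. As vectors of contrasts,

$$w_a=-\varepsilon(1-p_0)Z+O(\varepsilon^2)\qquad\text{and}\qquad w_{\bar a}=\varepsilon p_0Z+O(\varepsilon^2).$$

By (1),

$$RD_{\rm crude}-RD_{\rm true}=\varepsilon\alpha X^\top VZ+O(\varepsilon^2),\qquad RD_{\rm crude}-RD_{\rm obs}=\varepsilon\alpha X^\top V_DZ+O(\varepsilon^2).$$

Hence, almost surely, $\phi_{RD}$ is defined for small $\varepsilon\ne0$ and converges to $X^\top V_DZ/X^\top VZ$. The limit has no atoms: since the reliability is not constant, $X^\top(V_D-zV)Z$ is a non-zero bilinear form on the range of $\Sigma$ for every $z$. The probabilities therefore converge, and Theorem 1 bounds their limit. $\square$

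## C Proofs for Section 4

We use the following binary proxy. Let $g$ satisfy $E[g(C)|a]=0$ and $|g(c)|\le1$ for all $c$. Let $D_g$ take the values $\pm1$ with probabilities $(1\pm g(c))/2$ given $C=c$. Both values have probability $1/2$ given $a$, and $E[f(C)|a,D_g=\pm1]=E[f(C)|a]\pm f^\top Vg$. Therefore,

$$V_{D_g}=(Vg)(Vg)^\top. \tag{11}$$

**Proof of Theorem 7.** Let $B=V-V_D$ and $B'=V-V_{D'}$. By (1) and independence, $MSB(D)=\operatorname{tr}(\Sigma_mB\Sigma_wB)$. The form $\operatorname{tr}(\Sigma_mB_1\Sigma_wB_2)$ is symmetric in the symmetric matrices $B_1$ and $B_2$. Thus,

$$MSB(D)-MSB(D')=\operatorname{tr}\big(\Sigma_m(B+B')\Sigma_w(B-B')\big). \tag{12}$$

Let $\Sigma_m$ be a multiple of $\Sigma_w$, and let $B'\preceq B$. Then, both $\Sigma_m(B+B')\Sigma_w$ and $B-B'$ are positive semidefinite, so (12) is non-negative.

For the converse, fix levels $i\ne j$, and define the vector $x_{ij}$ by $x_{ij}^\top f=f(i)-f(j)$. Let $D$ be blank with probability $\delta$, and otherwise report $C$ with the levels $i$ and $j$ merged. Let $D'$ agree with $D$, except that it reports $D_g$ together with each blank. Then, $D'$ refines $D$, and

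$$B=\delta V+(1-\delta)\frac{p(i|a)p(j|a)}{p(i|a)+p(j|a)}\,x_{ij}x_{ij}^\top,\qquad B-B'=\delta yy^\top,$$

where $y=Vg$. Divide (12) by $\delta$ and let $\delta\to0$. This gives

$$(y^\top\Sigma_mx_{ij})(y^\top\Sigma_wx_{ij})\ge0.$$

The vector $y$ can have any direction, and $\Sigma_wx_{ij}\ne0$. Hence, $\Sigma_mx_{ij}$ is a multiple of $\Sigma_wx_{ij}$. In other words, every $x_{ij}$ is an eigenvector of $\Sigma_w^{-1}\Sigma_m$. The vectors $x_{iK}$ with $i<K$ form a basis, and $x_{ij}=x_{iK}-x_{jK}$. So all their eigenvalues coincide, and $\Sigma_w^{-1}\Sigma_m$ is a multiple of $I$. $\square$

**Proof of Corollary 8.** Fix $q=p(C|a)$. If $V_D\preceq V_{D'}$, then (12) gives the inequality. Conversely, the prior concentrated at a short vector $f$ gives $MSB(D)=(f^\top Bf)^2$, so the inequality for all priors implies $V_D\preceq V_{D'}$.

By van Dijk's criterion [12, Proposition 2], $D'$ is less noisy than $D$ if and only if the difference of mutual informations $I(C;D')-I(C;D)$ is concave in the distribution $q$ of $C$. Let $f$ be centered under $q$. The second derivative of $I(C;D)$ along $q(1+\varepsilon f)$ at $\varepsilon=0$ is

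$$-\sum_d\frac{\big(\sum_cq(c)f(c)p(d|c)\big)^2}{\sum_cq(c)p(d|c)}=-f^\top V_Df.$$

Since mutual information is continuous in $q$, concavity is equivalent to $V_D\preceq V_{D'}$ for all positive $q$. $\square$

## D Proofs for Sections 4.1 and 4.2

**Proof of Theorem 9.** For $K=3$, choose coordinates in which $V=I$ and $V_D=\operatorname{diag}(r_1,r_2)$, with $r_1,r_2\in[0,1]$. Then, $r_1X_1Z_1+r_2X_2Z_2$ lies between $0$ and $X_1Z_1+X_2Z_2$ unless $(X_1X_2)(Z_1Z_2)<0$. The latter event has probability $2\Pr(X_1X_2>0)\Pr(X_1X_2<0)\le1/2$.

For $K\ge4$, let $X$ and $Z$ be uniform on a $V$-orthonormal basis $f_1,\dots,f_{K-1}$. Let $D=D_g$, with $g$ a small non-zero multiple of $\sum_if_i$. If $X\ne Z$, then $X^\top VZ=0$, whereas $X^\top V_DZ\ne0$ by (11). So, with probability $1-1/(K-1)$, the crude mean is unbiased and $S_a$ is not. $\square$

**Proof of Theorem 10.** With $\Sigma=LL^\top$ as before, $\Sigma'=LNL^\top$ for some $I\preceq N\preceq\kappa I$. The bound follows from Lemma 14 and (5), because $(1+\rho)/(1-\rho)=\sqrt\omega$.

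For the last claim, use the study leading to (10). After an orthogonal change of coordinates, the first matrix in (10) is still the identity, and the second swaps the two coordinates within each of $n$ blocks. Let the blocks be independent, with covariance $\operatorname{diag}(1,\kappa^{1/2})$ for $\xi$ and $\operatorname{diag}(1,\kappa^{-1/2})$ for $\eta$. These covariances satisfy the hypothesis.

Each block contributes $\xi_1\eta_1+\xi_2\eta_2$ and $\xi_1\eta_2+\xi_2\eta_1$ to the two forms. These are uncorrelated, with variances $2$ and $\kappa^{1/2}+\kappa^{-1/2}$. By the central limit theorem, the probability tends to $(2/\pi)\arctan(\sigma\rho)$, where

$$\sigma^2=\frac{\kappa^{1/2}+\kappa^{-1/2}}2\ge\frac{\kappa^{1/2}}2.$$

As $\omega\to1$, this limit is asymptotic to $\sigma\log\omega/(2\pi)$. $\square$

**Proof of Theorem 11.** Write $\Sigma_w=LL^\top$ and $\Sigma_m=\gamma LNL^\top$, where $N$ is diagonal with entries $n_i\in[1,\kappa]$. Let $F=L^\top(V-V_{D'})L$ and $G=L^\top(V-V_D)L$. Then, $0\preceq F\preceq G$, $MSB(D')=\gamma\operatorname{tr}(NF^2)$ and $MSB(D)=\gamma\operatorname{tr}(NG^2)$. We may assume that $F\neq0$. Put

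$$v_{ij}=\sqrt{n_in_j}\,F_{ij}^2,\qquad z_{ij}=\frac{n_i+n_j}{2\sqrt{n_in_j}},\qquad\bar z=\frac{1+\kappa}{2\sqrt\kappa}.$$

Then, $1\le z_{ij}\le\bar z$ and $\operatorname{tr}(NF^2)=\sum v_{ij}z_{ij}$.

Since $N^{1/2}FN^{1/2}$ and $G-F$ are positive semidefinite, the trace of their product is non-negative. That is, $\sum v_{ij}\le\sum\sqrt{n_in_j}\,F_{ij}G_{ij}$. The Cauchy–Schwarz inequality gives

$$\Big(\sum v_{ij}\Big)^2\le\Big(\sum v_{ij}/z_{ij}\Big)\operatorname{tr}(NG^2).$$

Moreover, $z_{ij}+\bar z/z_{ij}\le1+\bar z$. Summing with the weights $v_{ij}$ and using the arithmetic–geometric mean inequality yields Kantorovich's inequality,

$$\Big(\sum v_{ij}z_{ij}\Big)\Big(\sum v_{ij}/z_{ij}\Big)\le\frac{(1+\bar z)^2}{4\bar z}\Big(\sum v_{ij}\Big)^2.$$

The last two displays give the bound, because $(1+\bar z)^2/(4\bar z)$ is the stated constant.

For equality, let $K=3$, let $D$ be constant, and let $D'$ report $C$ with two levels merged. Then, $V-V_{D'}=xx^\top$ and $V_{D'}=yy^\top$ for linearly independent vectors $x$ and $y$. Let $N=\operatorname{diag}(1,\kappa)$ and $\delta=(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$. Choose $L$ such that

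$$L^\top x=(1,\kappa^{-1/4})^\top\qquad\text{and}\qquad L^\top y=\sqrt\delta\,(1,-\kappa^{-1/4})^\top.$$

Direct computation gives

$$\operatorname{tr}(NF^2)=\frac{(1+\sqrt\kappa)^2}{\sqrt\kappa}\qquad\text{and}\qquad\operatorname{tr}(NG^2)=(1-2\delta^2+\delta^2)\operatorname{tr}(NF^2).$$

The ratio is $1/(1-\delta^2)$, which equals the stated constant. Finally, let $w$ be a small multiple of $L\epsilon$, where $\epsilon$ is a vector of independent random signs, and let $m$ be independent of $w$ with second moment $LNL^\top$. Then, $w$ is a possible exposure profile, and the rescaling does not affect the ratio. $\square$
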